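\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\VV}{\boldsymbol{\theta}}
\newcommand{\dn}{\partial_{\nn}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Os}{\Omega^{\star}}
\newcommand{\Gs}{\Gamma^{\star}}
\newcommand{\us}{u^{\star}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}

\title{Local convergence of penalty-free CCBM shape descent for smooth obstacles in advection--diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coupled complex boundary method (CCBM) recovers an absorbing obstacle by driving the imaginary part of a complex state to zero. Computations suggest that Sobolev-gradient descent for this cost needs no perimeter penalty, although the shape Hessian is compact. We prove a local form of this observation in two and three dimensions. The coefficients and the obstacle are smooth, the drift may have any size, and one Cauchy pair is used, whose state has nowhere vanishing flux on the obstacle. Suppose that the initial boundary is a normal graph over the exact one, bounded in $C^{s,1/2}$ with $s\geqslant122$ and uniformly small enough. Then the descent, equipped with an Armijo test, converges at the rate $(\log k)^{47-s}$. For small noise $\delta$, the discrepancy principle with a large enough constant gives the error $O(|\log\delta|^{47-s})$, and this exponent is optimal up to an additive constant. We also show that the partial-gradient CCBM--ADMM scheme, when its multipliers move with the domain, reduces to this descent after an explicit number of outer iterations.

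\medskip
\textit{Keywords:} coupled complex boundary method, advection--diffusion, inverse obstacle problem, Sobolev gradient, iterative regularization, Carleman estimates

\medskip
\textit{MSC:} 49Q10, 35R30, 65J20, 65K10
\end{abstract}

\section{Introduction}
The steady concentration of a substance that diffuses in a moving fluid obeys an advection--diffusion equation. An absorbing body in the fluid changes the concentration and the flux at the outer wall, and one would like to find the body from these two quantities. Let $D\subset\mathbb{R}^d$ be the flow region and $\omega\Subset D$ the body. Put $\Omega=D\setminus\overline\omega$, $\Sigma=\partial D$ and $\Gamma=\partial\omega$. Given a Cauchy pair $(f,g)$, we seek $\Gamma$ such that
\begin{equation}\label{eq:over}
Lu:=-\operatorname{div}(\sigma\nabla u)+\bb\cdot\nabla u=0\ \text{in }\Omega,\qquad u=0\ \text{on }\Gamma,\qquad u=f,\ \ \sigma\dn u=g\ \text{on }\Sigma
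\end{equation}
has a solution.

The coupled complex boundary method \cite{CGHZ,Afr} merges $f$ and $g$ into one complex Robin condition and minimizes the $L^2$ norm of the imaginary part of the resulting state. Cherrat, Afraites and Rabago \cite{CAR} applied it to \eqref{eq:over}. They minimize by Sobolev-gradient descent, both directly and inside an alternating direction method of multipliers (ADMM), where a \emph{partial} gradient performs best. They prove that the shape Hessian at the solution is compact. They also find numerically that no perimeter or surface-area penalty is needed, and the same is reported for Robin obstacles in \cite{ECAR}. This raises the question treated here: \emph{does the unpenalized iteration converge to the obstacle, and is it by itself a regularization method?}

The available theory does not answer it. The regularizations studied in \cite{CDD} use a uniform cone property or a perimeter penalty. The analysis of shape descent in \cite{DHH} yields, for planar problems, subsequences converging to stationary shapes. The convergent method of \cite{BD} is based on quasi-reversibility and level sets, rather than on descent for a misfit. For Landweber and Newton-type iterations, convergence is known under the tangential cone condition \cite{HNS}, under affinely invariant Lipschitz conditions \cite{DES}, or under H\"older stability \cite{HQS}. Hohage \cite{Hoh} obtained logarithmic rates under a nonlinearity condition of this kind, and related logarithmic source conditions to Sobolev smoothness at circles. Range invariance has been verified for coefficient problems by enlarging the parameter space \cite{Kal}. However, the stability of \eqref{eq:over} is only logarithmic \cite{Ale,ABRV}, and we know of no verification of these nonlinearity conditions for it.

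The main contribution of this paper, Theorem~\ref{thm:main}, is a positive local answer at every smooth obstacle, for any nonzero nonnegative input. It needs no convexity, symmetry, analyticity or smallness of the drift, and it assumes no nonlinearity condition. Smoothness and closeness are required of the initial guess only; the corresponding bounds for the iterates are proved.

The mechanism is as follows. When the residual has size $e^{-N}$, the relevant adjoint state behaves near the obstacle like a function of frequency $O(N)$. As a result, a Lipschitz condition of the affine covariant type in \cite{DES} holds on a ball of radius $N^{-3}$, up to a factor $N^8$ and an exponentially small error. This ball shrinks during the iteration, and we show that the error of the iterates shrinks faster. Three known ideas enter the proof: Bernstein-type bounds derived from Carleman estimates \cite{DF}, length bounds derived from gradient inequalities \cite{Kur,AMA}, and the Nash--Moser balance between a decaying weak norm and a growing strong norm \cite{Hor}.

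Section~\ref{sec:setting} describes the scheme and states the theorem. Section~\ref{sec:sens} contains the sensitivity estimates. Section~\ref{sec:conv} proves the theorem, treats the ADMM variant and gives an example limiting the rate. Section~\ref{sec:concl} closes the paper.

\section{The problem setting}\label{sec:setting}
The normal $\nn$ always points out of the flow domain. We write $L^*z=-\operatorname{div}(\sigma\nabla z+\bb z)$, so that Green's formula reads
\begin{equation}\label{eq:green}
\int_\Omega(zLw-wL^*z)\,dx=\int_{\partial\Omega}\big(w(\sigma\dn z+z\,\bb\cdot\nn)-z\,\sigma\dn w\big)\,ds .
\end{equation}
Maximum principles and Schauder estimates \cite{GT} are used freely. In particular, the Dirichlet problems for $L$ and, by the Fredholm alternative, for $L^*$ are uniquely solvable.

\subsection{Assumptions on the inverse geometry problem}
We call $\Omega=D\setminus\overline\omega$ \emph{admissible} if it is connected and $\emptyset\ne\omega\Subset D$ is of class $C^{2,1/2}$.

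\begin{assumption}\label{ass}
(i) $D\subset\mathbb{R}^d$, $d\in\{2,3\}$, is a bounded $C^\infty$ domain, $\sigma$ and $\bb$ are $C^\infty$ on $\overline D$, and $\sigma$ is scalar and positive. (ii) The exact domain $\Os$ is admissible, and its inner boundary $\Gs$ is $C^\infty$. (iii) The real function $\us\in H^2(\Os)$ solves \eqref{eq:over} in $\Os$, and $\dn\us$ vanishes nowhere on $\Gs$.
\end{assumption}

By Hopf's lemma, the last condition holds if $f$ or $g$ is nonnegative and not identically zero. The measured data are real functions $(f^\delta,g^\delta)\in H^{3/2}(\Sigma)\times H^{1/2}(\Sigma)$ with
\[
\|f^\delta-f\|_{L^2(\Sigma)}+\|g^\delta-g\|_{L^2(\Sigma)}\leqslant\delta\leqslant1 .
\]
For an integer $l\geqslant0$, $|\cdot|_l$ denotes the norm of $C^{l,1/2}(\Gs)$. A small \emph{height function} $h$ on $\Gs$ defines the surface $\Gamma_h=\{y+h(y)\nn(y):y\in\Gs\}$ and the corresponding domain $\Omega_h$.

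\subsection{The complex state and the shape gradient}
The state $u=u_1+iu_2$ and the adjoint state $p=p_1+ip_2$ of \cite{CAR} solve
\begin{align}
Lu&=0\ \text{in }\Omega,& u&=0\ \text{on }\Gamma,& \sigma\dn u+iu&=g^\delta+if^\delta\ \text{on }\Sigma,\label{eq:state}\\
-L^*p&=u_2\ \text{in }\Omega,& p&=0\ \text{on }\Gamma,& \sigma\dn p+p\,\bb\cdot\nn-ip&=0\ \text{on }\Sigma.\label{eq:adj}
\end{align}
Both problems are well posed for any drift. Indeed, suppose that $Lw=0$, $w|_\Gamma=0$ and $\sigma\dn w\pm iw=0$ on $\Sigma$. Then $L|w|^2=-2\sigma|\nabla w|^2\leqslant0$, and $\dn|w|^2=0$ on $\Sigma$. The strong maximum principle and Hopf's lemma give $w=0$, and the Fredholm alternative applies.

The cost and its shape derivative are
\begin{equation}\label{eq:G}
J(\Omega)=\frac12\int_\Omega u_2^2\,dx,\qquad dJ(\Omega)[\VV]=\int_\Gamma G\,\VV\cdot\nn\,ds,\qquad G=\sigma(\dn u_1\dn p_2-\dn u_2\dn p_1).
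\end{equation}
This formula is from \cite{CAR}. For any drift it follows by applying \eqref{eq:green} to $\overline p$ and the shape derivative of $u$, whose trace on $\Gamma$ is $-(\VV\cdot\nn)\dn u$.

\subsection{The descent scheme and its convergence}
Fix $c_b\in(0,1)$. On the vector fields in $H^1(\Omega)^d$ that vanish on $\Sigma$ and have trace in $H^1(\Gamma)^d$, put
\[
a_\Omega(\VV,\boldsymbol\varphi)=c_b\int_\Omega\nabla\VV:\nabla\boldsymbol\varphi\,dx+(1-c_b)\int_\Gamma\nabla_\Gamma\VV:\nabla_\Gamma\boldsymbol\varphi\,ds,\qquad\|\VV\|_\Omega^2=a_\Omega(\VV,\VV).
\]
The descent field $\VV$ is defined by
\begin{equation}\label{eq:sob}
a_\Omega(\VV,\boldsymbol\varphi)=-\int_\Gamma G\,\nn\cdot\boldsymbol\varphi\,ds\quad\text{for all such }\boldsymbol\varphi .
\end{equation}
Fix also $\mu>0$, $c_A\in(0,1)$ and $\tau\geqslant1$. Starting from $\Omega^0$, perform the following steps for $k=0,1,2,\ldots$
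\begin{description}
\item[1. \textit{Stopping test.}] If $\sqrt{2J(\Omega^k)}\leqslant\tau\delta$, set $k_*=k$ and stop. If this never happens, $k_*=\infty$.
\item[2. \textit{Direction.}] Compute $\VV^k$ from \eqref{eq:state}--\eqref{eq:sob} on $\Omega^k$.
\item[3. \textit{Update.}] Start with $t_k=\mu J(\Omega^k)/\|\nabla\VV^k\|^2_{L^2(\Omega^k)}$. Halve $t_k$ until $\id+t_k\VV^k$ maps $\Omega^k$ diffeomorphically, up to the boundary, onto an admissible domain $\Omega^{k+1}$ with
\begin{equation}\label{eq:armijo}
J(\Omega^{k+1})\leqslant J(\Omega^k)-c_At_k\|\VV^k\|_{\Omega^k}^2 .
\end{equation}
\end{description}
This is the scheme of \cite[Sec.~4.1]{CAR}, with the Armijo test \eqref{eq:armijo} added and the discrepancy principle as stopping rule. The steps $t_k$ need not be bounded.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $s\geqslant122$ be an integer and let $M>0$. There are $\eta>0$ and $\tau_0\geqslant1$ with the following property. Suppose that $\Omega^0=\Omega_{h^0}$ and
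\[
|h^0|_s\leqslant M,\qquad\|h^0\|_{L^\infty(\Gs)}\leqslant\eta,\qquad\tau\geqslant\tau_0,\qquad\tau\delta\leqslant\eta .
\]
Then the scheme is well defined, every $\Omega^k$ has a height function $h^k$, and
\begin{equation}\label{eq:mesh}
\sum_{k<k_*}t_k\|\nabla\VV^k\|_{L^\infty(\Omega^k)}\leqslant\tfrac12 .
\end{equation}
\begin{enumerate}
\item[(i)] If $\delta=0$, then either the scheme stops at $\Os$, or for all $k\geqslant2$
\[
J(\Omega^k)\leqslant\frac1{2k},\qquad|h^k|_2\leqslant\big(\tfrac12\log k\big)^{47-s}.
\]
\item[(ii)] If $\delta>0$, then $k_*\leqslant1+(\tau\delta)^{-2}$ and $|h^{k_*}|_2\leqslant|\log(\tau\delta)|^{47-s}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:mesh}, the accumulated deformations have uniformly bounded distortion. The theorem also shows that, for exact data, $\Os$ is the only stationary shape among the allowed initial guesses. The numbers $122$ and $47$ have not been optimized.
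\end{remark}

From now on, $C$ and $c$ are positive constants that may depend on the objects in Assumption~\ref{ass} and on $c_b,c_A,\mu,s,M$. They never depend on $k$, $\delta$, $\tau$ or the real parameter $N$. We always assume $N\geqslant N_*$ and $\tau\geqslant\tau_0$. These two thresholds depend on the same quantities as $C$, and are increased finitely many times.

\section{Shape Sensitivity Analysis Near the Exact Obstacle}\label{sec:sens}
\subsection{Shape perturbations and the residual}
Let $\pi$ be the nearest-point projection onto $\Gs$, and let $\rho$ be the signed distance to $\Gs$, positive in $\Os$. Fix $\rho_0>0$ so that both are smooth on $\{|\rho|\leqslant2\rho_0\}\subset D$. Put $\CC_\epsilon=\{0<\rho<\epsilon\}$. Fix a smooth function $\zeta$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$.

Consider maps $X:\Gs\to\mathbb{R}^d$ with $|X-\id|_2\leqslant\epsilon_0$, where $\epsilon_0$ is small. Let $\Omega_X$ be the domain with inner boundary $\Gamma_X=X(\Gs)$. The map
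\[
\Phi_{X,\epsilon}=\id+\zeta(\rho/\epsilon)\,(X-\id)\circ\pi
\]
is a diffeomorphism of $\Os$ onto $\Omega_X$ whenever it is $C^1$-close to $\id$. The height function of $\Gamma_X$ is $h=-(\rho\circ X)\circ(\pi\circ X)^{-1}$. The estimates for composition and inversion in H\"older spaces \cite[App.~A]{Hor} give
\begin{equation}\label{eq:tame}
|h|_2\leqslant C|X-\id|_2,\qquad|h|_s\leqslant C(1+|X|_s).
\end{equation}
A subscript or argument $h$ refers to the map $X_h=\id+h\nn$, and a subscript $\star$ refers to $X=\id$.

Let $E_X\varphi$ solve $Lw=0$ in $\Omega_X$ with $w=\varphi$ on $\Sigma$ and $w=0$ on $\Gamma_X$. Define
\[
\Lambda_X\varphi=\sigma\dn E_X\varphi|_\Sigma,\qquad U_X=E_Xf,\qquad F(X)=\Lambda_Xf-g,\qquad r_X=\Lambda_Xf^\delta-g^\delta .
\]
We recall three standard facts \cite[Chap.~2]{LM}, \cite[Chap.~7]{Tay}:
\begin{itemize}
\item $\Lambda_\star$ is a pseudodifferential operator with principal symbol $\sigma|\xi|$;
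\item $E_\star$ maps every $H^t(\Sigma)$ continuously into $C^\infty(\overline{\CC_{\rho_0}})$;
\item the norms $\|E_\star\varphi\|_{L^2(\Os)}$ and $\|\varphi\|_{H^{-1/2}(\Sigma)}$ are equivalent.
\end{itemize}
The operators $\Lambda_\star\pm i:H^t(\Sigma)\to H^{t-1}(\Sigma)$ are injective and have index zero, so they are invertible. Hence
\[
\|r\|_Y:=\|E_\star(\Lambda_\star^2+1)^{-1}r\|_{L^2(\Os)}
\]
is an equivalent Hilbert norm on the real space $Y=H^{-5/2}(\Sigma)$. For $\chi\in Y$, let $z_X[\chi]$ solve $L^*z=0$ in $\Omega_X$, with $z=0$ on $\Gamma_X$ and with $z|_\Sigma\in H^{5/2}(\Sigma)$ determined by
\[
-\langle r,z|_\Sigma\rangle=(r,\chi)_Y\quad\text{for all }r\in Y .
\]

\begin{lemma}\label{lem:structure}
For small $\epsilon_0$ and $|X-\id|_2\leqslant\epsilon_0$, the following hold with $\Phi=\Phi_{X,\rho_0}$.
\begin{enumerate}
\item[(i)] $2J(\Omega_X)=(W_Xr_X,r_X)_Y$, where $W_X$ is self-adjoint on $Y$ and depends only on $\Omega_X$. The maps $X\mapsto W_X$ and $X\mapsto r_X$ are $C^2$ with bounded derivatives, and
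\[
\|W_X-I\|\leqslant C|X-\id|_2\leqslant\tfrac12,\qquad\|r_X-F(X)\|_Y\leqslant C\delta .
\]
\item[(ii)] $p_2=z_X[W_Xr_X]$, and
\begin{equation}\label{eq:Fprime}
(F'(X)\xi,\chi)_Y=\int_{\Gamma_X}\sigma\,\dn U_X\,\dn z_X[\chi]\;(\xi\circ X^{-1})\cdot\nn\,ds .
\end{equation}
\item[(iii)] In $C^1(\overline{\CC_{\rho_0/2}})$, the functions $(u-U_X)\circ\Phi$ and $p\circ\Phi$ are $O(\|r_X\|_Y+\delta)$, and $U_X\circ\Phi-\us$ is $O(|X-\id|_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_\Phi$ be the pullback of $L$. Its coefficients depend smoothly on $X$ in $C^{0,1/2}$ and agree with those of $L$ outside $\CC_{\rho_0/2}$. With the Dirichlet inverse $L_\Phi^{-1}:C^{0,1/2}\to C^{2,1/2}$, we have
\begin{equation}\label{eq:resolvent}
(E_X\varphi)\circ\Phi=E_\star\varphi-L_\Phi^{-1}(L_\Phi-L)E_\star\varphi .
\end{equation}
The last term defines a smooth family of operators from any $H^t(\Sigma)$ to $C^{2,1/2}(\overline{\Os})$. Its values vanish on $\Sigma$ and solve $Lw=0$ near $\Sigma$. So $\Lambda_X-\Lambda_\star$ is a smooth family of smoothing operators.

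Now $u=E_X\big(f^\delta-(\Lambda_X+i)^{-1}r_X\big)$. Thus $u_2=S_Xr_X$, where $S_X=E_X(\Lambda_X^2+1)^{-1}$. Setting $(W_Xr,r')_Y=\int_{\Omega_X}S_Xr\,S_Xr'\,dx$ gives (i). The formula for $u$ and \eqref{eq:resolvent} give the bounds on $u$ and $U_X$ in (iii). The bound on $p$ follows from $\|p\|_{H^1}\leqslant C\|u_2\|_{L^2}$ and local Schauder estimates.

For smooth real $r$, put $w=-E_X(\Lambda_X+i)^{-1}r$. Then $\Im w=S_Xr$, and $\sigma\dn w+iw=-r$ on $\Sigma$. Formula \eqref{eq:green} with $z=\overline p$ gives $\int_{\Omega_X}u_2w\,dx=\int_\Sigma r\overline p\,ds$. The imaginary part of this identity is $(W_Xr_X,r)_Y=-\int_\Sigma rp_2\,ds$. Since $L^*p_2=0$, we get $p_2=z_X[W_Xr_X]$. Finally, \eqref{eq:Fprime} is \eqref{eq:green} applied to $z_X[\chi]$ and the shape derivative of $U_X$.
\end{proof}

We equip $\HH=H^1(\Gs)$ with the equivalent Hilbert norm
\[
\|\phi\|=\min\{\|\VV\|_{\Os}:\ \VV\cdot\nn=\phi\text{ on }\Gs\}.
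\]
Let $B:H^{-1}(\Gs)\to\HH$ be the Riesz map. Suppose that $a_{\Os}(\VV,\boldsymbol\varphi)=\langle\psi,\boldsymbol\varphi\cdot\nn\rangle$ for all $\boldsymbol\varphi$. Then $\VV$ is orthogonal to the fields with zero normal trace, and so
\begin{equation}\label{eq:riesz}
\VV\cdot\nn=B\psi,\qquad\|\VV\|_{\Os}=\|B\psi\| .
\end{equation}
Thus $B\psi=\nn\cdot(c_b\mathcal N-(1-c_b)\Delta_{\Gs})^{-1}(\psi\nn)$, where $\mathcal N$ is the Dirichlet-to-Neumann map of the Laplacian on $\Gs$ with zero data on $\Sigma$. Therefore $B$ is an invertible elliptic pseudodifferential operator of order $-2$, and $B^{-1}$ has order $2$.

Smoothing at scale $1/N$ and the embedding $H^4(\Gs)\subset C^{2,1/2}(\Gs)$ give the interpolation inequality
\begin{equation}\label{eq:interp}
|\phi|_2\leqslant C\big(N^3\|\phi\|+N^{2-s}|\phi|_s\big).
\end{equation}

Let $K:\HH\to Y$ be the derivative of $h\mapsto F(h)$ at $0$. Explicitly,
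\begin{equation}\label{eq:K}
K\phi=\sigma\dn w|_\Sigma,\qquad Lw=0\ \text{in }\Os,\quad w|_\Sigma=0,\quad w|_{\Gs}=-\phi\,\dn\us .
\end{equation}
Put
\[
R(h)=F(h)-Kh,\qquad\psi_h[\chi]=(\sigma\,\dn U_h\,\dn z_h[\chi])\circ X_h .
\]
By \eqref{eq:Fprime}, $K^*\chi=B\psi_\star[\chi]$, which is a smooth function. By Assumption~\ref{ass}(iii), $\|K^*\chi\|$ is equivalent to $\|\dn z_\star[\chi]\|_{H^{-1}(\Gs)}$. Let $P_\alpha$ be the spectral projection of $K^*K$ associated with $[0,\alpha]$, and set
\[
[\chi]_N=\|K^*\chi\|+e^{-N}\|\chi\|_Y .
\]

\subsection{Estimates at the critical shape}
We use two classical results; see \cite{LR}, \cite[Chap.~3]{Isa} and \cite[Chap.~2]{Cho}. The first is the Carleman estimate with boundary terms. Let $\mathcal L\in\{L,L^*\}$ and $\varphi=e^{\pm\kappa\rho}-1$, where $\kappa$ is fixed and large. For all large $\nu$ and all $w\in H^2(\CC_{\rho_0})$,
\begin{equation}\label{eq:carleman}
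\nu^3\int_{\CC_{\rho_0}}w^2e^{2\nu\varphi}dx\leqslant C\int_{\CC_{\rho_0}}(\mathcal Lw)^2e^{2\nu\varphi}dx+C\int_{\partial\CC_{\rho_0}}(\nu^3w^2+\nu|\nabla w|^2)e^{2\nu\varphi}ds .
\end{equation}
The second is interior stability for the Cauchy problem. For each open $O\Subset\Os$ there is $\vartheta\in(0,1)$ such that every $w\in H^2(\Os)$ with $Lw=0$ and $w|_\Sigma=0$ satisfies
\begin{equation}\label{eq:cauchy}
\|w\|_{H^1(O)}\leqslant C\|\dn w\|_{L^2(\Sigma)}^{\vartheta}\|w\|_{H^1(\Os)}^{1-\vartheta}.
\end{equation}
The two signs in $\varphi$ give the next two lemmas.

\begin{lemma}\label{lem:collar}
For all $\chi\in Y$, we have $\|z_\star[\chi]\|_{C^3(\overline{\CC_{2/N}})}\leqslant CN^5[\chi]_N$.
\end{lemma}

\begin{proof}
Write $z=z_\star[\chi]$ and $A=\|z\|_{L^2(\CC_{4/N})}$. Since $z=0$ on $\Gs$, elliptic estimates rescaled by $N$ give
\begin{equation}\label{eq:local}
|\nabla^jz(x)|\leqslant CN^{j+d/2}\|z\|_{L^2(\Os\cap\{|x'-x|<2/N\})},\qquad x\in\overline{\CC_{2/N}},\quad j\leqslant3 .
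\end{equation}
Squaring and integrating over $x\in\Gs$, we get $\|\dn z\|_{H^1(\Gs)}\leqslant CN^{5/2}A$. Interpolation between $H^{-1}$ and $H^1$ then gives
\[
\|\dn z\|_{L^2(\Gs)}^2\leqslant CN^{5/2}A\,\|K^*\chi\| .
\]
Apply \eqref{eq:carleman} with the minus sign and $\nu=N/(1-e^{-\kappa\rho_0})$. The weight $e^{2\nu\varphi}$ is bounded below on $\CC_{4/N}$. It equals $e^{-2N}$ on $\{\rho=\rho_0\}$, where $|z|+|\nabla z|\leqslant C\|\chi\|_Y$. Therefore
\[
A^2\leqslant CN^{-2}\|\dn z\|^2_{L^2(\Gs)}+Ce^{-2N}\|\chi\|_Y^2\leqslant CN^{1/2}A\|K^*\chi\|+Ce^{-2N}\|\chi\|_Y^2 .
\]
So $A\leqslant CN^{1/2}[\chi]_N$. As $d\leqslant3$, the claim follows from \eqref{eq:local}.
\end{proof}

\begin{lemma}\label{lem:source}
If $0<\alpha\leqslant e^{-N}$ and $\phi\in C^{s,1/2}(\Gs)$, then $\|P_\alpha\phi\|\leqslant CN^{4-s}|\phi|_s$.
\end{lemma}

\begin{proof}
Put $\phi_\alpha=P_\alpha\phi$. This function is in $C^{s,1/2}$, because $\phi-\phi_\alpha$ lies in the range of $K^*$. Let $w$ solve \eqref{eq:K} for $\phi_\alpha$. Elliptic regularity gives
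\[
\|w\|_{H^1(\Os)}+\|\nabla w\|_{L^2(\Gs)}+\|\dn w\|_{H^{5/2}(\Sigma)}\leqslant C\|\phi_\alpha\| .
\]
Since $\|K\phi_\alpha\|_Y\leqslant e^{-N/2}\|\phi_\alpha\|$, interpolation yields $\|\dn w\|_{L^2(\Sigma)}\leqslant Ce^{-N/4}\|\phi_\alpha\|$. By \eqref{eq:cauchy} and interior estimates,
\[
|w|+|\nabla w|\leqslant Ce^{-\vartheta N/4}\|\phi_\alpha\|\quad\text{on }\{\rho=\rho_0\}.
\]
Apply \eqref{eq:carleman} with the plus sign and $\nu(e^{\kappa\rho_0}-1)=\vartheta N/4$. This gives $\|e^{cN\rho}w\|_{L^2(\CC_{\rho_0})}\leqslant C\|\phi_\alpha\|$, and hence
\begin{equation}\label{eq:layer}
\|\rho^{s-4}w\|_{L^2(\CC_{\rho_0})}\leqslant CN^{4-s}\|\phi_\alpha\| .
\end{equation}

Let $\xi=-B^{-1}\phi/(\sigma\dn\us)$. Then $\|\xi\|_{H^{s-2}(\Gs)}\leqslant C|\phi|_s$, and
\[
\|\phi_\alpha\|^2=(\phi_\alpha,\phi)_\HH=\int_{\Gs}\sigma w\xi\,ds .
\]
We construct a test function
\[
v=\zeta(\rho/\rho_0)\sum_{l=1}^{s-3}\rho^l\,v_l\circ\pi,\qquad v_1=-\xi,
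\]
so that $v=0$ and $\dn v=\xi$ on $\Gs$. In normal coordinates, $L^*$ is the sum of $-\sigma\partial_\rho^2$, a smooth multiple of $\partial_\rho$, and a tangential operator of order two. So the Taylor coefficient of $\rho^{l-2}$ in $L^*v$ is $-l(l-1)\sigma v_l$ plus terms containing $v_{l-1}$ and at most two derivatives of $v_1,\dots,v_{l-2}$. Choose $v_2,\dots,v_{s-3}$ successively to make these coefficients vanish. Then $v_l$ involves at most $l-1$ derivatives of $\xi$, and
\[
\|\rho^{4-s}L^*v\|_{L^2(\CC_{\rho_0})}\leqslant C\|\xi\|_{H^{s-2}(\Gs)} .
\]
By \eqref{eq:green} and \eqref{eq:layer}, $\|\phi_\alpha\|^2=-\int_{\Os}wL^*v\,dx\leqslant CN^{4-s}\|\phi_\alpha\|\,|\phi|_s$.
\end{proof}

\subsection{The nonlinear remainder}
The next lemma replaces the nonlinearity conditions mentioned in the introduction. The domain is deformed only in a layer of width $1/N$, where Lemma~\ref{lem:collar} controls the adjoint state.

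\begin{lemma}\label{lem:remainder}
Let $|h|_2\leqslant N^{-3}$ and $\chi\in Y$. Then $|z_h[\chi]|\leqslant CN^5[\chi]_N$ at all points of $\Omega_h$ within distance $1/N$ of $\Gamma_h$. Moreover,
\begin{gather}
\|\psi_\star[\chi]\|_{L^\infty}\leqslant CN^5[\chi]_N,\qquad\|\psi_h[\chi]-\psi_\star[\chi]\|_{L^\infty}\leqslant CN^8|h|_2[\chi]_N,\label{eq:psi}\\
|(R(h),\chi)_Y|\leqslant CN^8|h|_2^2\,[\chi]_N .\label{eq:R}
\end{gather}
If $\alpha\geqslant e^{-2N}$, then also
\begin{align}
\|(I-P_\alpha)h\|&\leqslant\alpha^{-1/2}\|F(h)\|_Y+CN^8|h|_2^2,\label{eq:low}\\
\|P_\alpha K^*R(h)\|&\leqslant C\alpha N^8|h|_2^2 .\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
Let $\Phi=\Phi_{X_h,1/N}$. Then $\|\Phi-\id\|_{C^{2,1/2}}\leqslant CN^{5/2}|h|_2\leqslant CN^{-1/2}$. Let $L^*_\Phi$ be the pullback of $L^*$. The coefficients of $L_\Phi^*-L^*$ are supported in $\overline{\CC_{1/N}}$ and are $O(N^{5/2}|h|_2)$ in $C^{0,1/2}$. In particular, the Dirichlet inverse of $L_\Phi^*$ is uniformly bounded.

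The function $z_h\circ\Phi-z_\star$ vanishes on $\partial\Os$, and its image under $L_\Phi^*$ is $(L^*-L_\Phi^*)z_\star$. Lemma~\ref{lem:collar} therefore gives
\[
\|z_h\circ\Phi-z_\star\|_{C^{2,1/2}(\overline{\Os})}\leqslant CN^8|h|_2[\chi]_N .
\]
Together with Lemmas~\ref{lem:collar} and~\ref{lem:structure}(iii), this proves the bound on $z_h$ and \eqref{eq:psi}. By \eqref{eq:Fprime},
\[
(R(h),\chi)_Y=\int_0^1\!\int_{\Gs}\big(j_t\,\psi_{th}[\chi]-\psi_\star[\chi]\big)\,h\,ds\,dt,
\]
where $j_t=1+O(|h|_2)$ accounts for the surface Jacobian and the change of normal. This gives \eqref{eq:R}.

For \eqref{eq:low}, put $\phi=(I-P_\alpha)h$ and $\chi=K(K^*K)^{-1}\phi$, with the inverse taken on the range of $I-P_\alpha$. Then $K^*\chi=\phi$, $\|\chi\|_Y\leqslant\alpha^{-1/2}\|\phi\|$ and $[\chi]_N\leqslant2\|\phi\|$. Apply \eqref{eq:R} in the identity $\|\phi\|^2=(F(h)-R(h),\chi)_Y$. For \eqref{eq:high}, apply \eqref{eq:R} to $\chi=K\phi$, where $\phi$ is a unit vector in the range of $P_\alpha$. In that case $[\chi]_N\leqslant2\alpha$.
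\end{proof}

\begin{lemma}\label{lem:stability}
Let $N_*\leqslant N'\leqslant N$. If $|h|_s\leqslant(N')^{39}$, $|h|_2\leqslant(N')^{-12}$ and $\|F(h)\|_Y\leqslant3e^{-N}$, then $|h|_2\leqslant N^{47-s}$.
\end{lemma}

\begin{proof}
First let $N=N'$. Lemma~\ref{lem:source} and \eqref{eq:low}, with $\alpha=e^{-N}$, give $\|h\|\leqslant CN^{43-s}+CN^8|h|_2^2$. By \eqref{eq:interp},
\[
|h|_2\leqslant CN^{46-s}+CN^{11}|h|_2^2 .
\]
The last term can be absorbed, since $N^{11}|h|_2\leqslant1/N$. Hence $|h|_2\leqslant N^{47-s}\leqslant(2N)^{-12}$. In the general case, this argument allows us to replace $N'$ by $\min\{2N',N\}$. Repeating it finitely often proves the lemma.
\end{proof}

\section{Convergence of the Algorithms and an Example}\label{sec:conv}
\subsection{One step of the conventional scheme}
We first show that a step obeys a gradient inequality, loses one power of $N$ per derivative, and is close to a linear step.

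\begin{proposition}\label{prop:step}
Let $\Omega=\Omega_X=\Omega_h$ and $\sqrt{2J(\Omega)}=e^{-N}>\tau\delta$. Assume that
\[
|X-\id|_2\leqslant\epsilon_0/2,\qquad|X|_s+|h|_s\leqslant N^{39},\qquad|h|_2\leqslant N^{47-s}.
\]
Put $\chi=W_hr_h$ and $\varepsilon=\|h\|+N^8|h|_2^2$, and let $\VV$ solve \eqref{eq:sob}.
\begin{enumerate}
\item[(a)] The quantities $\|\VV\|_\Omega$, $\|K^*\chi\|$ and $[\chi]_N$ are comparable, and $e^{-2N}\leqslant C\varepsilon\|\VV\|_\Omega$.
\item[(b)] $|\VV\circ X|_l+|\VV\circ X_h|_l\leqslant CN^{l+6}\|\VV\|_\Omega$ for $0\leqslant l\leqslant s$.
\item[(c)] The line search ends with a step $t\geqslant cN^{-16}$. Put $\ell=t\|\VV\|_\Omega$. Then $\ell\leqslant C\varepsilon$, and the new height function is
\[
h^+=h-tK^*\chi+q,\qquad\|q\|\leqslant CN^{16}|h|_2\,\ell .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $\varepsilon\leqslant C|h|_2$. By Lemma~\ref{lem:structure}(i), both $\|r_h\|_Y$ and $\|\chi\|_Y$ are at most $2e^{-N}$. Using \eqref{eq:R},
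\[
e^{-2N}=(\chi,r_h)_Y=(K^*\chi,h)_\HH+(\chi,R(h))_Y+(\chi,r_h-F(h))_Y\leqslant C\varepsilon[\chi]_N+C\tau^{-1}e^{-2N}.
\]
For large $\tau_0$, this gives
\begin{equation}\label{eq:loj}
e^{-2N}\leqslant C\varepsilon[\chi]_N .
\end{equation}
Since $\varepsilon$ is small, it follows that $[\chi]_N\leqslant2\|K^*\chi\|$.

By \eqref{eq:G} and Lemma~\ref{lem:structure}(ii)--(iii), $G\circ X_h=\psi_h[\chi]+O(e^{-2N})$ uniformly on $\Gs$. Hence \eqref{eq:psi} and \eqref{eq:loj} give
\[
\|G\circ X_h-\psi_\star[\chi]\|_{L^\infty}\leqslant CN^8|h|_2[\chi]_N .
\]
Pull \eqref{eq:sob} back by $\Phi=\Phi_{X_h,\rho_0}$. The bilinear form, the normal and the surface measure differ from those of $\Os$ by $O(|h|_2)$. Let $\VV_\star$ solve \eqref{eq:sob} on $\Os$ with $\psi_\star[\chi]$ in place of $G$. Then $\|\VV\circ\Phi-\VV_\star\|_{\Os}\leqslant CN^8|h|_2[\chi]_N$. By \eqref{eq:riesz}, $\VV_\star\cdot\nn=-K^*\chi$ and $\|\VV_\star\|_{\Os}=\|K^*\chi\|$. As $N^8|h|_2$ is small, we obtain (a), and also
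\begin{equation}\label{eq:normal}
\|(\VV\circ X_h)\cdot\nn+K^*\chi\|\leqslant CN^8|h|_2\|\VV\|_\Omega ,
\end{equation}
where $\nn$ is the normal of $\Gs$.

(b) The field $\VV$ is harmonic, vanishes on $\Sigma$, and satisfies
\[
c_b\dn\VV-(1-c_b)\Delta_\Gamma\VV=-G\nn\quad\text{on }\Gamma .
\]
The operator on the left, from $C^{s,1/2}(\Gamma)$ to $C^{s-2,1/2}(\Gamma)$, is an injective compact perturbation of an isomorphism. So $\VV$ is of class $C^{s,1/2}$.

To estimate it, dilate space by the factor $N$ and write $\tilde w(x)=w(x/N)$. Interpolation between $|X|_1\leqslant C$ and $|X|_s\leqslant N^{s-1}$ gives $|X|_l\leqslant CN^{l-1}$ for $1\leqslant l\leqslant s$, and the same holds for $X_h$. Thus the derivatives of $N\tilde X$ and $N\tilde X_h$ are bounded in $C^{s-1,1/2}$, and the surface $N\Gamma$ is uniformly $C^{s,1/2}$ at unit scale. Denote by $\langle\cdot\rangle_l$ the norm of $C^{l,1/2}(N\Gamma)$.

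The functions $u$ and $p$ vanish on $\Gamma$. Within distance $1/N$ of $\Gamma$, Lemmas~\ref{lem:structure} and~\ref{lem:remainder} give
\[
|u_1|\leqslant C,\qquad|u_2|+|p_1|\leqslant Ce^{-N},\qquad|p_2|\leqslant CN^5[\chi]_N .
\]
By local boundary Schauder estimates, the dilated functions obey the same bounds in $C^{s,1/2}$ near $N\Gamma$. With \eqref{eq:loj}, this gives $\langle N^{-2}\tilde G\nn\rangle_{s-2}\leqslant CN^5[\chi]_N$. On $N\Gamma$ we have
\[
(1-c_b)\Delta_{N\Gamma}\tilde\VV=c_bN^{-1}\dn\tilde\VV+N^{-2}\tilde G\nn .
\]
The maximum principle and boundary Schauder estimates give $\langle\dn\tilde\VV\rangle_{s-2}\leqslant C\langle\tilde\VV\rangle_s$. Schauder estimates on the surface then yield
\[
\langle\tilde\VV\rangle_s\leqslant CN^{-1}\langle\tilde\VV\rangle_s+CN^5[\chi]_N+C\|\tilde\VV\|_{L^2(N\Gamma)} .
\]
The last norm is at most $CN\|\VV\|_\Omega$. Therefore $\langle\tilde\VV\rangle_s\leqslant CN^5\|\VV\|_\Omega$. Composing with $N\tilde X$ or $N\tilde X_h$ and undoing the dilation proves (b).

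(c) By (a), $0<\|\VV\|_\Omega\leqslant Ce^{-N}$. So the first trial step is defined and is at least $c$. Also
\begin{equation}\label{eq:C1}
\|\VV\|_{C^1(\overline\Omega)}\leqslant C|\VV\circ X|_2\leqslant CN^8\|\VV\|_\Omega .
\end{equation}
Hence every $t\leqslant1$ gives a diffeomorphism onto an admissible domain. By Lemma~\ref{lem:structure}(i) and Taylor's formula, its cost is at most $J(\Omega)-t\|\VV\|_\Omega^2+CN^{16}t^2\|\VV\|_\Omega^2$. So all steps $t\leqslant cN^{-16}$ are accepted, which proves the lower bound. For the accepted step, \eqref{eq:armijo} and (a) give $\ell\leqslant J(\Omega)/(c_A\|\VV\|_\Omega)\leqslant C\varepsilon$.

Put $\xi=t\,\VV\circ X_h$. Then $|\xi|_2\leqslant CN^8\ell\leqslant CN^8|h|_2$, which is small. For $\varsigma\in[0,1]$, let $Z_\varsigma=X_h+\varsigma\xi$ and $\pi_\varsigma=\pi\circ Z_\varsigma$, and let $h_\varsigma$ be the height function of $Z_\varsigma(\Gs)$. Differentiating $h_\varsigma\circ\pi_\varsigma=-\rho\circ Z_\varsigma$ gives
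\[
(\partial_\varsigma h_\varsigma)\circ\pi_\varsigma=\xi\cdot(\nn\circ\pi_\varsigma)-(\nabla_{\Gs}h_\varsigma\circ\pi_\varsigma)\cdot D\pi(Z_\varsigma)\xi .
\]
Here $|\pi_\varsigma-\id|_2\leqslant C|\xi|_2$, and $|h_\varsigma|_2\leqslant C(|h|_2+|\xi|_2)$ by \eqref{eq:tame}. Consequently
\[
\|\partial_\varsigma h_\varsigma-\xi\cdot\nn\|_{C^1}\leqslant C(|h|_2+|\xi|_2)|\xi|_2\leqslant CN^{16}|h|_2\,\ell .
\]
Integrating in $\varsigma$ and using \eqref{eq:normal} completes the proof.
\end{proof}

\subsection{Proof of the convergence theorem}
Lemma~\ref{lem:stability} and Proposition~\ref{prop:step} together lose a fixed power of $N$, so they do not close an induction by themselves. We recover the loss in Step~2 below, by comparing the current iterate with an earlier one whose strong norm has a much smaller bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $X^0=X_{h^0}$ and $X^{k+1}=X^k+t_k\VV^k\circ X^k$. Write
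\[
J_k=J(\Omega^k),\qquad N_k=-\log\max\{\sqrt{2J_k},\tau\delta\},\qquad N_{-1}=N_*,\qquad\gamma=s-31 .
\]
The quantities $r_k,\chi_k,\varepsilon_k,\ell_k,q_k$ refer to $\Omega^k$. We prove by induction that, for $k\leqslant k_*$,
\begin{gather}
|X^k-\id|_2\leqslant\epsilon_0/2,\qquad|X^k|_s+|h^k|_s\leqslant N_{k-1}^{39},\qquad|h^k|_2\leqslant N_{k-1}^{-12},\tag{A$_k$}\\
|h^k|_2\leqslant N_k^{47-s},\tag{B$_k$}\\
\|h^k\|\leqslant N_k^{-\gamma}\quad\text{if }k<k_* .\tag{C$_k$}
\end{gather}
The number $\eta$ is chosen after $N_*$. By interpolation, a small $\eta$ makes $|h^0|_2$ small. This gives (A$_0$) and $N_0\geqslant N_*$. The sequence $N_k$ is nondecreasing by \eqref{eq:armijo}. Suppose now that (A$_k$) holds, together with all three statements for smaller indices.

\emph{Step 1: proof of} (B$_k$). Lemma~\ref{lem:structure}(i) gives $\|F(h^k)\|_Y\leqslant3e^{-N_k}$. Apply Lemma~\ref{lem:stability} with $N'=N_{k-1}$. If $N_k=\infty$, let $N\to\infty$ in that lemma to obtain $h^k=0$. If $k=k_*$, the induction ends here, so assume $k<k_*$.

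\emph{Step 2: proof of} (C$_k$). For $j<k$, Proposition~\ref{prop:step} applies with $N=N_j$, and $\varepsilon_j\leqslant2N_j^{-\gamma}$. Put $\Delta_j=1-J_{j+1}/J_j$. Part (a) and \eqref{eq:armijo} give
\begin{equation}\label{eq:steps}
\|\VV^j\|_{\Omega^j}\geqslant cN_j^\gamma J_j,\qquad\ell_j\leqslant CN_j^{-\gamma}\Delta_j,\qquad t_j\leqslant CN_j^{-2\gamma}e^{2N_j}\Delta_j .
\end{equation}
We have $\Delta_j\leqslant1$, and $\Delta_j\leqslant2(N_{j+1}-N_j)$ if $j+1<k_*$. So the sum of $\Delta_j$ over the indices with $N_j$ in a given unit interval is at most $3$. All sums below are estimated by grouping their terms in this way.

Put $N=N_k$ and $\alpha=36N^{2\gamma}e^{-2N}$. Then $e^{-2N}\leqslant\alpha\leqslant e^{-N}$, and \eqref{eq:steps} gives
\begin{equation}\label{eq:time}
\alpha\sum_{j<k}t_j\leqslant C .
\end{equation}
Let $m\in\{0,\dots,k\}$ be the first index with $N_m\geqslant N^{2/3}$. Then $|h^m|_s\leqslant N^{26}$. This follows from (A$_m$) if $m\geqslant1$, and from $|h^0|_s\leqslant M$ if $m=0$. Lemma~\ref{lem:source} gives
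\begin{equation}\label{eq:start}
\|P_\alpha h^m\|\leqslant CN^{30-s}=CN^{-\gamma-1}.
\end{equation}
For $m\leqslant j\leqslant k$, (B$_j$) gives $|h^j|_2\leqslant N^{2(47-s)/3}\leqslant N^{-3}$. So Lemma~\ref{lem:remainder} applies to each of these iterates with the present $N$. Since $s\geqslant122$,
\begin{equation}\label{eq:quad}
N^8|h^j|_2^2\leqslant N^{8+4(47-s)/3}\leqslant N^{-\gamma-1}.
\end{equation}
In particular, \eqref{eq:low} yields
\begin{equation}\label{eq:lowk}
\|(I-P_\alpha)h^k\|\leqslant\tfrac12N^{-\gamma}+CN^{-\gamma-1}.
\end{equation}

To estimate $P_\alpha h^k$, write
\[
\chi_j=Kh^j+R(h^j)+\big(r_j-F(h^j)\big)+(W_{h^j}-I)r_j
\]
in Proposition~\ref{prop:step}(c). Use $\|P_\alpha K^*\|\leqslant\sqrt\alpha$, together with \eqref{eq:high}, \eqref{eq:quad} and Lemma~\ref{lem:structure}(i). For $m\leqslant j<k$, we find
\[
\|P_\alpha h^{j+1}\|\leqslant(1+\alpha t_j)\|P_\alpha h^j\|+C\alpha t_jN^{-\gamma-1}+C\sqrt\alpha\,t_j\big(\delta+|h^j|_2e^{-N_j}\big)+\|q_j\| .
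\]
By \eqref{eq:time}, the product of the factors $1+\alpha t_j$ is bounded, and the first error terms sum to $O(N^{-\gamma-1})$. The other error terms, summed over $m\leqslant j<k$, satisfy
\begin{align*}
\sqrt\alpha\,\delta\sum t_j&\leqslant C\delta\alpha^{-1/2}\leqslant C\tau^{-1}N^{-\gamma},\\
\sqrt\alpha\sum t_j|h^j|_2e^{-N_j}&\leqslant CN^\gamma e^{-N}\sum N_j^{-2\gamma-1}e^{N_j}\Delta_j\leqslant CN^{-\gamma-1},\\
\sum\|q_j\|&\leqslant C\sum N_j^{94-2s}\Delta_j\leqslant CN^{2(95-2s)/3}\leqslant CN^{-\gamma-1}.
\end{align*}
Combining these bounds with \eqref{eq:start} and \eqref{eq:lowk}, we obtain
\[
\|h^k\|\leqslant\Big(\frac12+\frac C\tau+\frac CN\Big)N^{-\gamma}.
\]
For large $\tau_0$ and $N_*$, this proves (C$_k$).

\emph{Step 3: proof of} (A$_{k+1}$). By Proposition~\ref{prop:step}, step $k$ is well defined, and \eqref{eq:steps} now holds for $j=k$ too. Part (b) gives
\begin{equation}\label{eq:length}
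\sum_{j\leqslant k}|X^{j+1}-X^j|_l\leqslant C\sum_{j\leqslant k}N_j^{l+37-s}\Delta_j\leqslant
\begin{cases}CN_*^{40-s},&l=2,\\ CN_k^{38},&l=s.\end{cases}
\end{equation}
With \eqref{eq:tame}, this proves the first two bounds in (A$_{k+1}$). Parts (a) and (c) give $\|h^{k+1}\|\leqslant CN_k^{-\gamma}$. So \eqref{eq:interp} gives $|h^{k+1}|_2\leqslant CN_k^{41-s}\leqslant N_k^{-12}$. This closes the induction.

\emph{Step 4: rates.} Estimate \eqref{eq:mesh} follows from \eqref{eq:C1} and \eqref{eq:length}. For $k<k_*$, we combine \eqref{eq:armijo}, \eqref{eq:steps} and $t_k\geqslant cN_k^{-16}$ to get
\[
J_k-J_{k+1}\geqslant cN_k^{2\gamma-16}J_k^2\geqslant2J_k^2 .
\]
Thus $1/J_k$ increases by at least $2$ at each step. Hence $2J_k\leqslant1/k$ and $N_k\geqslant\frac12\log k$ for $1\leqslant k<k_*$.

If $\delta=0$, assertion (i) now follows from (B$_k$). If $\delta>0$, then $(\tau\delta)^2<1/k$ for $1\leqslant k<k_*$, which bounds $k_*$. Finally, $N_{k_*}=|\log(\tau\delta)|$, so (B$_{k_*}$) is the error bound in (ii).
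\end{proof}

\subsection{ADMM with the partial gradient}
The ADMM scheme of \cite{CAR} imposes bounds $\underline u\leqslant u_1\leqslant\overline u$. As $u_1=0$ on $\Gamma$, we take $\underline u\leqslant0<\overline u$. In the variant selected there (Method~3), outer iteration $k$ performs descent steps with $G$ replaced by
\[
G_p^k=G+\frac\beta2(v^k)^2-\lambda^kv^k,\qquad\beta>0 .
\]
It then sets
\[
v^{k+1}=\max\big\{\underline u,\min\{u_1^{k+1}+\lambda^k/\beta,\overline u\}\big\},\qquad\lambda^{k+1}=\lambda^k+\beta(u_1^{k+1}-v^{k+1}).
\]
The transfer of $v^k$ and $\lambda^k$ between domains is not specified in \cite{CAR}. We assume that they are carried by the deformation, like nodal values on a moving mesh.

\begin{proposition}\label{prop:admm}
With this convention, let $v^0$ and $\lambda^0\geqslant0$ be constants, and put $k_0=1+\lceil\lambda^0/(\beta\overline u)\rceil$. Then $G_p^k=G$ for all $k\geqslant k_0$. If $v^0=\lambda^0=0$, one may take $k_0=0$.

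Suppose in addition that the shape at outer iteration $k_0$ and the data satisfy the hypotheses of Theorem~\ref{thm:main}. Suppose also that, from then on, every outer iteration makes at least one inner step, using the stopping test and step rule of Section~\ref{sec:setting}. Then the conclusions of the theorem hold for these inner iterates, numbered consecutively.
\end{proposition}

\begin{proof}
The deformation carries boundary points to boundary points, where $u_1=0$. Along such a trajectory, $\lambda^k\geqslant0$ implies
\[
v^{k+1}=\min\{\lambda^k/\beta,\overline u\},\qquad\lambda^{k+1}=\max\{\lambda^k-\beta\overline u,0\}.
\]
So on $\Gamma$ we have $\lambda^k=0$ for $k\geqslant k_0-1$, and $v^k=0$ for $k\geqslant k_0$. If $v^0=\lambda^0=0$, both vanish on $\Gamma$ from the start. From outer iteration $k_0$ on, the inner steps are therefore those of the conventional scheme.
\end{proof}

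\begin{remark}
The values $\lambda^0=0.001$ and $\beta=0.005$ used in \cite{CAR} give $k_0=2$ whenever $\overline u\geqslant0.2$. Under our convention, and before discretization, the multipliers of Method~3 therefore only change the shape from which the conventional descent starts.
\end{remark}

\subsection{An example limiting the rate}
The following variant of the classical instability examples \cite{Ale} shows that the exponent $47-s$ in Theorem~\ref{thm:main}(ii) cannot in general be replaced by a number below $2-s$.

Let $D$ be the unit disc, $\Gs=\{|x|=\frac12\}$, $L=-\Delta$ and $f=1$. For a large integer $l$ and the polar angle $\vartheta$, put
\[
h=c_l+l^{-s-1/2}\cos l\vartheta .
\]
The total flux through $\Sigma$ is continuous in $c_l$, and it is monotone under inclusion of obstacles. So we can choose $|c_l|\leqslant l^{-s-1/2}$ such that $\int_\Sigma F(h)\,ds=0$.

The function $U_h-\us$ is harmonic and bounded by $1$ in $\{\frac34<|x|<1\}$, and it vanishes on $\Sigma$. By symmetry and the choice of $c_l$, its angular frequencies are nonzero multiples of $l$. Separation of variables gives $\|F(h)\|_{L^2(\Sigma)}\leqslant(4/5)^l=:\delta$ for large $l$.

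Take $f^\delta=f$, $g^\delta=\Lambda_hf$ and $h^0=h$. The hypotheses of the theorem hold for large $l$, with $M$ and $\tau$ independent of $l$. The scheme stops at once, and its error is $|h|_2\geqslant cl^{2-s}\geqslant c|\log\delta|^{2-s}$.

\section{Conclusion}\label{sec:concl}
Under Assumption~\ref{ass}, and from a sufficiently smooth and close initial guess, CCBM Sobolev-gradient descent with an Armijo test converges without a perimeter penalty. Stopped by the discrepancy principle, it is a regularization method whose logarithmic rate is optimal up to a fixed loss in the exponent. With transported multipliers, the partial-gradient ADMM scheme reduces to this descent after finitely many outer iterations.

The result is local and concerns the undiscretized problem. It does not cover obstacles with corners, the choice $c_b=1$, or the full-gradient ADMM variants. We do not know the least smoothness of the initial guess for which convergence holds.

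\end{document}
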